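\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}

\newcommand{\dd}{{\rm d}}
\newcommand{\VA}{\mathcal{V}_A}
\newcommand{\VH}{\widehat{\mathcal{V}}_A}
\newcommand{\KS}{\widehat{\rm KS}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}

\title{\bf Self-stopping partial least squares for sparsely observed curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional partial least squares is regularized by limiting the number of its basis functions.
When each curve is seen at a few noisy points, the pooled covariance estimate is typically indefinite,
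and the orthonormalization that generates the basis eventually meets a nonpositive squared norm.
We ask what happens if the algorithm is simply run until this breakdown.
We work with centered data having all moments, uniform observation times, a H\"older covariance,
and a piecewise polynomial smoother whose bin width lies between $n^{-1+c}$ and the usual univariate order.
In this setting the breakdown is a valid stopping rule.
A residual-weighted average of the estimates produced up to it is $L^2$-consistent for every identifiable slope,
with no cap on the number of basis functions.
The customary removal of negative eigenvalues makes the same procedure inconsistent for every such slope.
For slopes with a polynomial spectral tail of index below two, and under a further condition on the bin width,
we find the exact rate of the average and show that the last unaveraged estimate diverges at least at the reciprocal rate.
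For any polynomial index, stepping back from the breakdown attains the best rate available among the averages.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Scalar-on-function regression relates a scalar response $Y$ to a random curve $X$ on $\mathbb{T}=[0,1]$.
With both of them centered, the model reads
\begin{equation}\label{eq:model}
  Y=\int\beta X+\sigma_{\varepsilon}\varepsilon,
\end{equation}
where $\beta\in L^2(\mathbb{T})$ is the unknown slope and $\varepsilon$ has mean zero and variance one.
Put $v_A(s,t)=\cov\{X(s),X(t)\}$ and $v_C(t)=\cov\{Y,X(t)\}$.
The integral operator $\VA$ with kernel $v_A$ satisfies $\VA\beta=v_C$.
Its positive eigenvalues are $\lambda_1\geq\lambda_2\geq\cdots$, with orthonormal eigenfunctions $\phi_1,\phi_2,\ldots$.
We call $\beta$ identifiable if it lies in the closed span of these eigenfunctions.

We write $\ip{\cdot}{\cdot}$ for the inner product of $L^2(\mathbb{T})$,
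and $\|\cdot\|$ for its norm and for the operator norm.
The subscript HS refers to the Hilbert--Schmidt inner product and norm.
For random $Z_n$ and constants $c_n>0$, the notation $Z_n\gtrsim_p c_n$ means that
for every $\alpha>0$ there is $c>0$ with $\liminf_n\Pr(Z_n\geq cc_n)\geq1-\alpha$.
If also $Z_n=O_p(c_n)$, we write $Z_n\asymp_p c_n$.

\subsection{Early stopping in functional partial least squares}

Functional partial least squares (FPLS) approximates $\beta$ within the Krylov subspace
${\rm span}(v_C,\VA v_C,\ldots,\VA^{p-1}v_C)$; see \citet{DelaigleHall2012}.
Since the equation $\VA\beta=v_C$ is ill-posed, the empirical version begins to fit noise once $p$ is too large.
Its theory is therefore largely a theory of when to stop.

For conjugate gradient methods, to which FPLS belongs,
the classical rule compares the residual with a known noise level \citep{Nemirovskii1986,Hanke1995}.
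\citet{BlanchardKramer2010} proved universal consistency of kernel partial least squares under explicit stopping rules.
\citet{BabiiCarrascoTsafack2024} studied adaptive stopping for fully observed curves,
and \citet{HuckerReiss2024} did so for statistical inverse problems.
In these statistical results the operator that generates the Krylov subspace is nonnegative definite,
and a stopping threshold is supplied to the algorithm.

\subsection{Sparsity and indefiniteness}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$.
In a sparse design we see $Y_i$, a bounded number of times $T_{i\ell}$, and
\begin{equation}\label{eq:observation}
  \widetilde{X}_{i\ell}=X_i(T_{i\ell})+\sigma_e e_{i\ell},\quad \ell=1,\ldots,L_i,
\end{equation}
where the $e_{i\ell}$ are measurement errors.
The covariance is estimated by pooling the products $\widetilde{X}_{i\ell}\widetilde{X}_{i\ell'}$ with $\ell\neq\ell'$
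\citep{YaoMullerWang2005}.
\citet{ZhouLockhart2020} combined such estimates with FPLS in a procedure named PLEASS.
Their consistency theorem limits the growth of $p$ through the smallest eigenvalue of a matrix that depends on $\beta$,
and in practice they choose $p$ by cross-validation.
More recently, \citet{YanYao2026a,YanYao2026b} obtained minimax rates for this design
with ridge and principal component estimators, each of which has a regularization parameter.

Because the squares $\widetilde{X}_{i\ell}^2$ are left out, the pooled estimate $\hat v_A$ need not be nonnegative definite.
This is usually treated as a defect and cured by deleting the negative eigenvalues \citep[e.g.,][]{HallMullerYao2008}.
It matters particularly for PLEASS, which uses $\hat v_A$ as an inner product.
Algorithm~1 of \citet{ZhouLockhart2020} contains a safeguard that discards a basis function whose squared norm is too small or negative,
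but the safeguard plays no part in their theory.
We ask what it does statistically:
\emph{if PLEASS is given no value of $p$ and runs until the first nonpositive squared norm, has it stopped in time?}

Under the conditions summarized at the start of Section~\ref{sec:theory}, it has,
provided that the successive estimates are averaged with weights inversely proportional to their squared residuals.
The reason is that the noise in $\hat v_A$ creates positive and negative eigenvalues in near balance.
A basis function that begins to fit the noise amplifies its negative part and damps its positive part.
The squared norm thus changes sign while the fitted share of the noise is still negligible.
Both the averaging and the negative eigenvalues are needed, as Theorems~\ref{thm:repair} and~\ref{thm:exact} show.

Stopping at nonpositive curvature is familiar in optimization, where negative eigenvalues belong to a true Hessian
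\citep{Steihaug1983,LiuRoosta2022}.
We know of no earlier result showing that it regularizes an ill-posed estimation problem.
No rule that ignores the noise level can succeed against worst-case noise \citep{Bakushinskii1984},
although some such rules succeed for restricted noise \citep[e.g.,][]{KindermannNeubauer2008}.
Here the required property of the noise is derived from the sampling model.

Section~\ref{sec:method} describes the procedure and Section~\ref{sec:theory} states its asymptotic properties.
Section~\ref{sec:illustration} works through two examples, and Section~\ref{sec:conclusion} concludes.
The smoother, the formal conditions and all proofs are in the appendices.

\section{Methodology}\label{sec:method}

\subsection{Estimation}

We estimate $v_A$ and $v_C$ by projecting the pooled products onto piecewise polynomials of a fixed degree $d$ on bins of width $h$
(Appendix~\ref{appendix:smoother}).
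Let $\VH$ be the operator with kernel $\hat v_A$, and put
\[
  \KS_p={\rm span}(\hat v_C,\VH\hat v_C,\ldots,\VH^{p-1}\hat v_C),\qquad
  \widehat{\mathbf{D}}_p=\big[\ip{\VH^{j-1}\hat v_C}{\VH^{k}\hat v_C}\big]_{1\leq j,k\leq p}.
\]
Suppose that $\widehat{\mathbf{D}}_p$ is positive definite.
Gram--Schmidt orthonormalization with respect to $\hat v_A$ then gives a basis $\hat w_1,\ldots,\hat w_p$ of $\KS_p$,
and the PLEASS estimator is
\begin{equation}\label{eq:beta.hat}
  \hat\beta_p=\sum_{j=1}^p\ip{\hat w_j}{\hat v_C}\hat w_j,\qquad \hat\beta_0=0.
\end{equation}
We also consider the least squares solution in the same subspace, together with its residual:
\begin{equation}\label{eq:beta.tilde}
  \tilde\beta_p=\argmin_{f\in\KS_p}\|\hat v_C-\VH f\|,\qquad r_p=\hat v_C-\VH\tilde\beta_p .
\end{equation}
This is the minimal residual iterate of \citet{PaigeSaunders1975},
which \citet{BabiiCarrascoTsafack2024} use for fully observed curves.
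By a classical identity \citep[see][]{ZhouWalker1994}, it is an average of PLEASS estimates:
\begin{equation}\label{eq:average}
  \tilde\beta_p=\frac{\sum_{k=0}^p\|\hat v_C-\VH\hat\beta_k\|^{-2}\hat\beta_k}{\sum_{k=0}^p\|\hat v_C-\VH\hat\beta_k\|^{-2}},
\end{equation}
where an estimate with zero residual receives all the weight.

\subsection{Number of basis functions}

Define the breakdown index
\begin{equation}\label{eq:p.hat}
  \hat p=\max\{p\geq0:\widehat{\mathbf{D}}_p\text{ is positive definite}\},
\end{equation}
with $p=0$ always allowed.
It is finite because $\VH$ has finite rank.
It equals the number of Gram--Schmidt steps completed before the first nonpositive squared norm.
In terms of Algorithm~1 of \citet{ZhouLockhart2020}, we set the threshold to zero and quit at the first failure.
Our estimator is $\tilde\beta_{\hat p}$, and we put $\tilde\beta_p=\tilde\beta_{\hat p}$ for $p>\hat p$.

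The last residual turns out to measure the noise level.
One may therefore step back to
\begin{equation}\label{eq:p.check}
  \check p=\min\{p\geq0:\|r_p\|\leq2\|r_{\hat p}\|\}.
\end{equation}
Algorithm~\ref{alg:self} collects the steps.
It uses no validation data and no upper bound on $p$.

\begin{algorithm}[t]
\caption{PLEASS stopped by its own breakdown}\label{alg:self}
\begin{algorithmic}
  \State Compute $\hat v_A$ and $\hat v_C$ as in Appendix~\ref{appendix:smoother}.
  \State $p\gets0$, $\hat\beta_0\gets0$, $\psi\gets\hat v_C$.
  \While{$\ip{\psi}{\VH\psi}>0$}
    \State $p\gets p+1$, $\hat w_p\gets\psi/\ip{\psi}{\VH\psi}^{1/2}$,
           $\hat\beta_p\gets\hat\beta_{p-1}+\ip{\hat w_p}{\hat v_C}\hat w_p$.
    \State $\psi\gets\VH\hat w_p-\sum_{j\leq p}\ip{\VH\hat w_p}{\VH\hat w_j}\hat w_j$.
  \EndWhile
  \State $\hat p\gets p$. Return $\tilde\beta_{\hat p}$ from \eqref{eq:average}, or $\tilde\beta_{\check p}$ with $\check p$ at \eqref{eq:p.check}.
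\end{algorithmic}
\end{algorithm}

\section{Asymptotic properties}\label{sec:theory}

All results assume \ref{cond:design}--\ref{cond:bandwidth} of Appendix~\ref{appendix:technical}
and concern a fixed distribution as $n\to\infty$.
In brief, the data are centered and have all moments,
the two kinds of error are nondegenerate and independent of the curves,
and each subject has at least two, and boundedly many, uniform observation times.
The covariance is H\"older of order $s\leq d+1$, the slope is identifiable,
and $n^{-1+c}\leq h\leq Cn^{-1/(2s+1)}$ for some $c,C>0$.
For instance, $d=0$ and $h\asymp n^{-1/3}$ serve for every Lipschitz covariance.
There is no condition on eigenvalue gaps or on the smoothness of $\beta$.

The noise level is $\delta=(nh)^{-1/2}$. For $x>0$ define
\begin{gather*}
  \omega(x)=\Big\{\sum_{j:\lambda_j\leq x}\ip{\beta}{\phi_j}^2\Big\}^{1/2},\qquad
  B(x)=\Big\{\sum_j\ip{\beta}{\phi_j}^2\min(1,x/\lambda_j)^4\Big\}^{1/2},\\
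  N(x)=\sum_j\min(1,\lambda_j/x).
\end{gather*}
Thus $\omega$ is the spectral tail of the slope, $B$ is a smoothed version of it, and $N$ is an effective dimension.
Let $\kappa_n$ be the unique positive solution of
\begin{equation}\label{eq:kappa}
  \kappa^2=B(\delta/\kappa)+hN(\delta/\kappa)+\delta^2 .
\end{equation}

\begin{Theorem}\label{thm:consistency}
Assume \ref{cond:design}--\ref{cond:bandwidth}. Then:
\begin{enumerate}[label=(\roman*)]
  \item $\kappa_n\to0$ and $\|\tilde\beta_{\hat p}-\beta\|=O_p(\kappa_n)$;
  \item $\sup_{p\geq p_n}\|\tilde\beta_p-\beta\|\to_p0$ for every sequence $p_n\to\infty$;
  \item $\|\hat v_C-\VH\beta\|\asymp_p\delta$ and $\|r_{\hat p}\|/\|\hat v_C-\VH\beta\|\to_p1$.
\end{enumerate}
\end{Theorem}

By part (ii), any diverging number of basis functions may be requested, however fast it grows.
This protection is lost if the covariance estimate is first made nonnegative definite.

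\begin{Theorem}\label{thm:repair}
Assume \ref{cond:design}--\ref{cond:bandwidth}.
Replace the negative eigenvalues of $\VH$ by zero,
and let $\tilde\beta^+$ be the estimator then given by \eqref{eq:beta.tilde} at the index \eqref{eq:p.hat}.
Then $\|\tilde\beta^+-\beta\|\gtrsim_p1$.
\end{Theorem}

For sharper statements, say that $\beta$ has index $\gamma>0$ if $\omega(x)\asymp x^{\gamma}$ as $x\downarrow0$.
For example, if $\lambda_j\asymp j^{-a_1}$ and $|\ip{\beta}{\phi_j}|\asymp j^{-a_2}$ with $a_2>1/2$, then $\gamma=(a_2-1/2)/a_1$.
The next result shows that the bound in Theorem~\ref{thm:consistency}(i) is attained,
and that the averaging in \eqref{eq:average} cannot be skipped.

\begin{Theorem}\label{thm:exact}
Assume \ref{cond:design}--\ref{cond:bandwidth}, that $\beta$ has index $\gamma\in(0,2)$, and that
\begin{equation}\label{eq:extra}
  hN\big(\delta^{2/(2+\gamma)}\big)=o\big(\delta^{2\gamma/(2+\gamma)}\big).
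\end{equation}
Then
\[
  \|\tilde\beta_{\hat p}-\beta\|\asymp_p\delta^{\gamma/(2+\gamma)},
  \qquad\text{whereas}\qquad
  \|\hat\beta_{\hat p}\|\gtrsim_p\delta^{-\gamma/(2+\gamma)} .
\]
\end{Theorem}

Condition \eqref{eq:extra} holds whenever $h=O(n^{-1/2})$, because then $h=O(\delta^2)$, while $N(x)\leq x^{-1}\sum_j\lambda_j$.
It can also hold for the widest bins allowed, as in Section~\ref{sec:brownian}.

In the setting of Theorem~\ref{thm:exact}, the breakdown comes early enough for consistency but later than an oracle would stop.
Stepping back closes this gap, for every index.

\begin{Theorem}\label{thm:stepback}
Assume \ref{cond:design}--\ref{cond:bandwidth} and $\omega(x)=O(x^\gamma)$ for some $\gamma>0$. Then
\[
  \|\tilde\beta_{\check p}-\beta\|=O_p\big(\delta^{\gamma/(1+\gamma)}\big).
\]
If $\beta$ has index $\gamma$, then also
$\min_{0\leq p\leq\hat p}\|\tilde\beta_p-\beta\|\gtrsim_p\delta^{\gamma/(1+\gamma)}$.
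\end{Theorem}

\begin{Remark}
The exponent $\gamma/(1+\gamma)$ is the classical one for conjugate gradients with a known noise level
\citep{Nemirovskii1986,Hanke1995}.
Here the operator is indefinite and the algorithm finds the noise level itself.
Theorem~\ref{thm:stepback} asserts optimality among the $\tilde\beta_p$ for the given bin width.
We do not claim that this rate is minimax among all estimators.
\end{Remark}

\section{Illustration}\label{sec:illustration}

\subsection{Pure noise in two dimensions}

The mechanism can be seen by hand. Take $\beta=0$, $0<\eta<1$, and
\[
  \VH=\delta\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
  \hat v_C=\frac{\delta}{\sqrt2}\begin{bmatrix}\sqrt{1+\eta}\\ \sqrt{1-\eta}\end{bmatrix}.
\]
Here $\eta$ measures the imbalance of the noise between the two signs.
We have $\widehat{\mathbf{D}}_1=\eta\delta^3>0$ and $\det\widehat{\mathbf{D}}_2=(\eta^2-1)\delta^8<0$, so $\hat p=1$.
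Direct calculation gives
\[
  \|\tilde\beta_{\hat p}\|=\eta,\qquad \|\tilde\beta^+\|=1,\qquad \|\hat\beta_{\hat p}\|=1/\eta .
\]
As the noise becomes balanced, the average tends to the truth, the repaired estimate keeps a fixed error,
and the last PLEASS estimate diverges.

\subsection{Brownian motion}\label{sec:brownian}

Let $X$ be standard Brownian motion and $\beta(t)=t$, with Gaussian errors and two uniform observation times per subject.
Take $d=0$ and $h\asymp n^{-1/3}$, so that $\delta\asymp n^{-1/3}$.
Here $\lambda_j\asymp j^{-2}$ and $|\ip{\beta}{\phi_j}|=\sqrt2\lambda_j$,
so $\gamma=3/4$ and $N(x)\asymp x^{-1/2}$.
Condition \eqref{eq:extra} becomes $\delta^{7/11}=o(\delta^{6/11})$, which is true.
Theorems~\ref{thm:repair}--\ref{thm:stepback} give
\[
  \|\tilde\beta_{\check p}-\beta\|\asymp_p n^{-1/7},\quad
  \|\tilde\beta_{\hat p}-\beta\|\asymp_p n^{-1/11},\quad
  \|\tilde\beta^+-\beta\|\gtrsim_p1,\quad
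  \|\hat\beta_{\hat p}\|\gtrsim_p n^{1/11}.
\]

\section{Conclusion and discussion}\label{sec:conclusion}

Under \ref{cond:design}--\ref{cond:bandwidth}, the indefiniteness of the pooled covariance estimate supplies FPLS with a stopping rule.
First, the average of the PLEASS estimates up to the breakdown is consistent for every identifiable slope.
Second, deleting the negative eigenvalues destroys this property, and omitting the averaging can do so too.
Third, the residual at the breakdown estimates the noise level,
which yields the best rate along the path for slopes of any polynomial index.

The results have limits.
They concern a projection smoother with known means and a uniform design.
We have not proved them for the local linear smoother of \citet{ZhouLockhart2020},
whose bandwidth for $v_A$ is also wider than \ref{cond:bandwidth} permits when $s=2$.
The smoother enters the proofs only through Lemmas~\ref{lemma:noise} and~\ref{lemma:scale},
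so these are the statements to check for another one.
We have not determined the order of $\hat p$, nor the exact rate at the breakdown for $\gamma\geq2$.
Finite-sample behavior, including the effect of rounding on the sign test, remains to be studied.

\appendix

\section{Piecewise polynomial smoother}\label{appendix:smoother}

Split $\mathbb{T}$ into $m=1/h$ equal bins.
Let $\varphi_{a0},\ldots,\varphi_{ad}$ be the orthonormal Legendre polynomials on bin $a$, extended by zero,
and let $\Pi$ be the orthogonal projection onto the span of all these functions.
For $t$ in bin $a$ put $k_t=\sum_{j=0}^d\varphi_{aj}(t)\varphi_{aj}$. Then
\[
  \ip{k_t}{f}=(\Pi f)(t),\qquad |\varphi_{aj}|^2\leq(2j+1)m,\qquad m\leq\|k_t\|^2\leq(d+1)^2m .
\]
With $(f\otimes g)u=\ip{g}{u}f$, define
\[
  g_i=\frac1{L_i}\sum_{\ell}\widetilde{X}_{i\ell}k_{T_{i\ell}},\qquad
  A_i=\frac1{L_i(L_i-1)}\sum_{\ell\neq\ell'}\widetilde{X}_{i\ell}\widetilde{X}_{i\ell'}\,k_{T_{i\ell}}\otimes k_{T_{i\ell'}},
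\]
and set $\hat v_C=n^{-1}\sum_iY_ig_i$ and $\VH=n^{-1}\sum_iA_i$.
The latter is the sieve covariance estimator used by \citet{YanYao2026b}, with a piecewise polynomial sieve.
Under the conditions below, $\E\hat v_C=\Pi v_C$ and $\E\VH=\Pi\VA\Pi$.

\section{Technical details: conditions, lemmas, and proofs}\label{appendix:technical}

Our conditions are the following.
\begin{enumerate}[label=(C\arabic*)]
  \item\label{cond:design}
  Subjects are independent and identically distributed.
  Within a subject, $X$, $\varepsilon$, $L$, the times and the measurement errors are mutually independent.
  The times are uniform on $\mathbb{T}$, and $2\leq L\leq\bar L$ for a constant $\bar L$.
  The measurement errors are copies of a variable $e$.
  The variables $X(t)$, $\varepsilon$ and $e$ have mean zero, the last two have variance one,
  and $\sigma_\varepsilon,\sigma_e>0$.
  \item\label{cond:moments}
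  The process $X$ is jointly measurable, and $\sup_t\E|X(t)|^q+\E|\varepsilon|^q+\E|e|^q<\infty$ for every $q\geq1$.
  \item\label{cond:cov}
  The kernel $v_A$ is continuous and not identically zero.
  The functions $v_A(\cdot,t)$, $t\in\mathbb{T}$, lie in a common H\"older ball of order $s\in(0,d+1]$, order one meaning Lipschitz.
  The slope $\beta$ is identifiable.
  \item\label{cond:bandwidth}
  For some $c,C>0$ and all large $n$, $n^{-1+c}\leq h\leq Cn^{-1/(2s+1)}$.
\end{enumerate}

Below, $c$ and $C$ are positive constants that do not depend on $n$ or $p$.
The phrase ``with high probability'' means with probability tending to one.
Abbreviate $V=\VA$, $A=\VH$ and $b=\hat v_C$, and put
\begin{gather*}
  V_n=\Pi V\Pi,\qquad W=A-V_n,\qquad \rho=\|W\|+\|V_n-V\|+\delta,\\
  \zeta=b-A\beta,\qquad \xi=\zeta-\E\zeta=\zeta-\Pi V(I-\Pi)\beta .
\end{gather*}
Then $\|A-V\|\leq\rho$, and the spectrum of $A$ lies in $[-\rho,\infty)$.
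Let $P_J$ be the spectral projection of $A$ for a set $J$, and write $P_x=P_{(-\infty,x]}$. Define
\[
  \nu(J)=\|P_Jb\|^2,\qquad \nu_-=\nu\{(-\infty,0)\},\qquad \hat\omega(x)=\|P_x\beta\| .
\]
The breakdown is governed by the nonincreasing function
\begin{equation}\label{eq:H}
  H(t)=\int\lambda\,\chi(t\lambda)\,\dd\nu(\lambda),\quad t>0,
  \qquad\text{where }\chi(u)=\min\{1,\exp(1-2u/3)\}.
\end{equation}

Three elementary facts are used repeatedly.
First, \ref{cond:cov} gives $\sup_t\|(I-\Pi)v_A(\cdot,t)\|_\infty\leq Cm^{-s}$ for every number $m$ of bins.
Hence both $\|(I-\Pi)V\|$ and $\tr\{(I-\Pi)V\}$ are at most $Cm^{-s}$.
The trace bound gives $\sum_{j>(d+1)k}\lambda_j\leq Ck^{-s}$ for all $k$, and so $N(x)\leq Cx^{-1/(s+1)}$ for $x\leq1$.
Since $h^s\leq C\delta$ by \ref{cond:bandwidth},
\begin{equation}\label{eq:bias}
  \|(I-\Pi)V\|\leq C\delta,\qquad hN(\delta)\leq Ch^{1/(s+1)}\to0 .
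\end{equation}
Second, suppose that $x\geq\rho$ and $|f(u)|\leq C\exp(-u/4)$ for $u\geq-1$.
Cutting the spectrum at the multiples of $x$ gives, for any vector $y$,
\begin{equation}\label{eq:shell}
  \|f(A/x)y\|\leq C\sum_{j\geq1}\exp(-j/4)\|P_{jx}y\| .
\end{equation}
Third, fix $k>0$. If $Z_n=O_p(M_n^kc_n)$ for every sufficiently slowly diverging sequence $M_n$, then $Z_n=O_p(c_n)$.

The first lemma describes the size and the balance of the noise.

\begin{Lemma}\label{lemma:noise}
Under \ref{cond:design}--\ref{cond:bandwidth}:
\begin{enumerate}[label=(\alph*)]
  \item $\rho$, $\|\xi\|$ and $\|\zeta\|$ are $O_p(\delta)$;
  \item $\ip{\xi}{W\xi}=O_p(\delta^3h^{1/2}+\delta^4)$;
  \item $\int_{\lambda<0}\lambda^2\dd\nu\gtrsim_p\delta^4$, $\nu_-\gtrsim_p\delta^2$ and $\nu\{(0,\rho]\}\gtrsim_p\delta^2$.
\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lemma:noise}]
Let $W_i$ and $\xi_i$ be the centered versions of $A_i$ and $Y_ig_i-A_i\beta$, so that $W$ and $\xi$ are their averages.
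Given the times, all moments of $Y_i$ and $\widetilde{X}_{i\ell}$ are bounded.
Since distinct times are independent and uniform, for any fixed function $f$ and operator $K$,
\begin{equation}\label{eq:weak}
  \E\ip{g_i}{f}^2+\E\ip{\xi_i}{f}^2\leq C\|f\|^2,\qquad \E\ip{W_i}{K}_{\HS}^2\leq C\|K\|_{\HS}^2 .
\end{equation}
Summing over an orthonormal basis of the range of $\Pi$ gives $\E\|\xi_i\|^2\leq Cm$ and $\E\|W_if\|^2\leq Cm\|f\|^2$.
Moreover,
\begin{equation}\label{eq:envelope}
  \|g_i\|\leq m^{1/2}U_i,\quad \|W_i\|_{\HS}\leq mU_i,\quad
  \|\xi_i\|\leq m^{1/2}U_i\Big\{1+\sum_\ell|(\Pi\beta)(T_{i\ell})|\Big\},
\end{equation}
where $U_i$ has bounded conditional moments of every order given the times.
Recall that $\delta^2=m/n$.

(a) The bounds on $\xi$, $\zeta$ and $V_n-V$ follow from \eqref{eq:weak} and \eqref{eq:bias}.
To bound $W$, draw $\bar L$ times for each subject and give the unused ones weight zero.
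Separate the ordered pairs $(\ell,\ell')$ and the pairs of polynomial degrees.
Then $W$ is a sum of boundedly many operators, each represented in orthonormal systems by an $m\times m$ matrix
\[
  \frac mn\sum_i(K_i-\E K_i).
\]
Here the $K_i$ are independent, and $K_i$ has a single possibly nonzero entry $U_i'$ at a uniformly distributed position.
Given that position, $U_i'$ has bounded moments of every order.

By symmetrization, $\E\|\sum_i(K_i-\E K_i)\|\leq C\E\|\sum_iZ_iK_i\|$ with independent standard normal $Z_i$.
Given the data, $\sum_iZ_iK_i$ has independent centered Gaussian entries.
The variance $s_{aa'}$ of entry $(a,a')$ is the sum of $U_i'^2$ over the subjects at that position.
Theorem~3.1 of \citet{BandeiraVanHandel2016} bounds the expected norm of such a Gaussian matrix by
\[
  C\Big(\max_a\sum_{a'}s_{aa'}+\max_{a'}\sum_as_{aa'}+\log m\,\max_{a,a'}s_{aa'}\Big)^{1/2}.
\]
Consider the sum of $U_i'^2$ over the subjects falling in a set of positions of probability $p_0$.
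Its mean is at most $Cnp_0$.
By the inequality of \citet{Rosenthal1970}, its $q$th absolute central moment is at most $C_q(1+np_0)^{q/2}$ for $q\geq2$.
The expectation of the expression in parentheses is therefore at most
\[
  Cn/m+C_qm^{2/q}(n/m)^{1/2}\log m .
\]
As $n/m\geq n^c$, this is $O(n/m)$ for $q$ large. Hence $\E\|W\|\leq C\delta$.

(b) We must show that $\sum_{i,j,k}\ip{\xi_i}{W_j\xi_k}=O_p(n^{3/2}m+nm^2)$. There are four kinds of terms.

When $i,j,k$ are distinct, terms with different index sets are uncorrelated.
Each has second moment at most $Cm^2$ by \eqref{eq:weak}, so their sum is $O_p(n^{3/2}m)$.

When $i=j=k$, each term has absolute mean at most $Cm^2$ by \eqref{eq:envelope}, so the sum is $O_p(nm^2)$.

When $i=k\neq j$, condition on subject $i$.
By \eqref{eq:weak}, $\E|\sum_{j\neq i}\ip{\xi_i}{W_j\xi_i}|\leq Cn^{1/2}\E\|\xi_i\|^2$.
Summing over $i$ gives $O_p(n^{3/2}m)$.

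The remaining terms add up to $2\sum_{i\neq k}\ip{G_i}{\xi_k}$, where $G_i=W_i\xi_i$.
By \eqref{eq:envelope}, $\E\|G_i\|^2\leq Cm^3$.
Also $|\ip{\E G_i}{f}|=|\E\ip{\xi_i}{W_if}|\leq Cm\|f\|$, so $\|\E G_i\|\leq Cm$.
By \eqref{eq:weak}, the degenerate sum $\sum_{i\neq k}\ip{G_i-\E G_i}{\xi_k}$ has second moment $O(n^2m^3)$,
and $(n-1)\sum_k\ip{\E G_1}{\xi_k}$ has second moment $O(n^3m^2)$. This proves (b).

(c) We first count eigenvalues.
Given everything but the measurement errors, the products $e_{i\ell}e_{i\ell'}$, $\ell<\ell'$,
are orthonormal and are orthogonal to all terms of lower degree.
Hence $\E\|W_i\|_{\HS}^2\geq c\E(\|k_{T_{i1}}\|^2\|k_{T_{i2}}\|^2)\geq cm^2$.
By \eqref{eq:envelope} and Chebyshev's inequality, $\sum_i\|W_i\|_{\HS}^2\geq cnm^2$ with high probability.
By \eqref{eq:weak}, $\sum_{i\neq j}\ip{W_i}{W_j}_{\HS}=O_p(nm)$ and $\tr W=\ip{W}{\Pi}_{\HS}=O_p(\delta)$.
Thus $\|W\|_{\HS}^2\geq cm\delta^2$ with high probability, and $\tr W=o_p(m\delta)$.

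Work on the event $\|W\|\leq C_0\delta$, whose probability is close to one when $C_0$ is large.
There the absolute eigenvalues of $W$ sum to at least $cm\delta/C_0$.
Since the trace is negligible, the eigenvalues of each sign contribute at least a third of this amount.
The rank of $W$ is at most $(d+1)m$.
So, for some $c_1\in(0,1)$ depending on $C_0$,
at least $2c_1m$ eigenvalues of $W$ exceed $2c_1\delta$, and at least $2c_1m$ lie below $-2c_1\delta$.

The $j$th eigenvalue of $V_n$ lies in $[0,\lambda_j]$.
Hence at most $N(c_1\delta)\leq N(\delta)/c_1=o(m)$ of them exceed $c_1\delta$.
By Weyl's inequalities, $A=V_n+W$ has at least $c_1m$ eigenvalues in each of the intervals $[-\rho,-c_1\delta]$ and $(0,\rho]$.

Let $J$ be either interval. It remains to show that $\nu(J)\geq c\delta^2$, outside an event of vanishing probability.
Condition on everything except the $\varepsilon_i$.
Then $A$ and $J$ are fixed, and $b=b_0+\sigma_\varepsilon n^{-1}\sum_i\varepsilon_ig_i$ with $b_0$ fixed.
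The conditional covariance of $b$ is $\Gamma=\sigma_\varepsilon^2n^{-2}\sum_ig_i\otimes g_i$.
Let $P$ project onto the vectors in the range of $P_J$ that are orthogonal to $b_0$.
Its range lies in that of $\Pi$, its rank is at least $c_1m-1$, and $\nu(J)\geq\|P(b-b_0)\|^2$.
This quadratic form has conditional mean $\tr(P\Gamma)$ and conditional variance at most $C\|\Gamma\|_{\HS}^2$.

Because $\sigma_e>0$, and by \eqref{eq:weak}, $c\Pi/n\preceq\E\Gamma\preceq C\Pi/n$.
By \eqref{eq:envelope}, $\|\Gamma-\E\Gamma\|_{\HS}=O_p(mn^{-3/2})$.
Therefore $\tr(P\Gamma)\geq c\delta^2-O_p(\delta^3)$ and $\|\Gamma\|_{\HS}=O_p(m^{1/2}/n)=o_p(\delta^2)$.
Chebyshev's inequality completes the proof.
\end{proof}

The next two lemmas are deterministic.
Note that $\omega\leq B\leq\|\beta\|$, that $B$ is nondecreasing, that $B(x)/x^2$ is nonincreasing,
and that $B(x)\to0$ as $x\downarrow0$.

\begin{Lemma}\label{lemma:tail}
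Let $\beta$ be identifiable, and put $\Delta(x)=6\rho x^{-1}\{\|\beta\|B(x)\}^{1/2}$, a nonincreasing function. For $x\geq\rho$,
\[
  \omega(x/2)-\Delta(x)\leq\hat\omega(x)\leq\omega(2x)+\Delta(x).
\]
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lemma:tail}]
Let $S_1,S_2$ be self-adjoint with $\|S_1-S_2\|\leq\rho$, and let $x'>0$.
Put $P=\mathbf{1}(|S_1|\leq x')$ and $u_k=S_2^{-k}\mathbf{1}(|S_2|>2x')\beta$.
Iterating $u_k=S_1u_{k+1}+(S_2-S_1)u_{k+1}$ gives $Pu_0=\sum_{k\geq0}PS_1^k(S_2-S_1)u_{k+1}$.
The $k$th term has norm at most $2^{-k}\rho\|u_1\|$. Hence
\begin{equation}\label{eq:compare}
  \|\mathbf{1}(|S_1|\leq x')\beta\|\leq\|\mathbf{1}(|S_2|\leq2x')\beta\|+2\rho\|S_2^{-1}\mathbf{1}(|S_2|>2x')\beta\| .
\end{equation}
Write $D=x^{-1}\{\|\beta\|B(x)\}^{1/2}$.
Then $\omega(x)/x\leq D$ and, by the Cauchy--Schwarz inequality, $\|V^{-1}\mathbf{1}(V>x)\beta\|\leq D$.
The upper bound is now \eqref{eq:compare} with $(S_1,S_2,x')=(A,V,x)$.

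Next, $\|A^{-1}(I-P_x)V\|\leq1+\rho/x\leq2$.
Splitting $\beta$ at level $x$ in the spectrum of $V$ therefore gives $\|A^{-1}(I-P_x)\beta\|\leq3D$.
The lower bound is \eqref{eq:compare} with $(S_1,S_2,x')=(V,A,x/2)$.
\end{proof}

In the following lemma, the device of dividing the residual polynomial by the factor with the smallest root is due to
\citet{Nemirovskii1986}; see also \citet{Hanke1995}.
The sign of $\ip{r_{\hat p}}{Ar_{\hat p}}$ in part (a) is the criterion of \citet{LiuRoosta2022}.
Part (b) is the inequality through which the negative spectrum limits the amount of fitting.

\begin{Lemma}\label{lemma:poly}
Let $0\leq p\leq\hat p$.
\begin{enumerate}[label=(\alph*)]
  \item We have $r_p=R(A)b$, where $R(\lambda)=\prod_{j=1}^p(1-\lambda/\theta_j)$ and all $\theta_j>0$.
  The number $\Lambda_p=\sum_j1/\theta_j$ satisfies $\|A\|\Lambda_p\geq p-1$.
  Moreover, $\ip{r_{\hat p}}{Ar_{\hat p}}\leq0$.
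  This part holds for any self-adjoint $A$ of finite rank.
  \item If $p\geq1$, then $\Lambda_p\int_{\lambda<0}\lambda^2\dd\nu\leq H(\Lambda_p)$.
  \item If $p\geq1$, then $3H(\Lambda_p)\|\hat\beta_p\|\geq\nu_-^{3/2}$.
  \item If $p\geq1$ and $x=1/\Lambda_p\geq5\rho$, then
  \[
    \|r_p\|\leq\|r_{p-1}\|\leq\tfrac54\|\zeta\|+Cx\sum_{j\geq1}\exp(-j/4)\,\hat\omega(jx).
  \]
  \item We have $\|\tilde\beta_p-\beta\|\geq\Lambda_p\nu_-^{1/2}-\hat\omega(0)$.
  If $x\geq\rho$ and $\Lambda_px\leq1$, then
  \[
    \|\tilde\beta_p-\beta\|\leq3\hat\omega(x)+(3\|\zeta\|+\|r_p\|)/x .
  \]
\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lemma:poly}]
Let $\mathcal{P}$ be the space of polynomials of degree less than $p$.
The form $[f,g]=\int\lambda fg\,\dd\nu$ has Gram matrix $\widehat{\mathbf{D}}_p$ in the monomial basis,
so it is positive definite on $\mathcal{P}$.
It follows that $\int fg\,\dd\nu$ and $\int\lambda^2fg\,\dd\nu$ are also positive definite on $\mathcal{P}$.
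Write $\Lambda=\Lambda_p$.

(a) Write $\tilde\beta_p=Q(A)b$ with $Q\in\mathcal{P}$, and put $R=1-\lambda Q$.
The normal equations say that $[R,g]=0$ for all $g\in\mathcal{P}$.
As $R\neq0$, its degree is exactly $p$.
If $R=(1-\lambda/\theta)g$ with $\theta$ complex, then $[R,\bar g]=0$ gives
$\theta=\int\lambda^2|g|^2\dd\nu/\int\lambda|g|^2\dd\nu>0$.

Suppose that $R=(1-\lambda/\theta)(1-\lambda/\theta')g$ with $\theta,\theta'>\|A\|$.
Then $[R,\lambda g]>0$, although $\lambda g\in\mathcal{P}$.
So at most one root exceeds $\|A\|$, which proves the bound on $\Lambda$.
Finally, if $[R,R]>0$, then the form is positive definite on $\mathcal{P}\oplus{\rm span}(R)$, and hence $p<\hat p$.

For later use we record two consequences of the product formula:
\begin{equation}\label{eq:R}
  Q(\lambda)\geq\Lambda\ \text{ for }\lambda<0;\qquad
  |Q(\lambda)|\leq2\Lambda,\ \ |R(\lambda)-1|\leq2\Lambda|\lambda|\ \text{ for }\Lambda|\lambda|\leq1 .
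\end{equation}
The latter bounds use $|R(\lambda)-1|\leq\exp(\Lambda|\lambda|)-1$.

(b) Let $\theta$ be the smallest root, and put $F=R/(1-\lambda/\theta)\in\mathcal{P}$.
Then $RF\geq1+\Lambda|\lambda|$ for $\lambda<0$,
$0\leq RF\leq\exp(-\Lambda\lambda)$ on $[0,\theta]$, and $RF\leq0$ beyond $\theta$.
The identity $[R,F]=0$ gives
\begin{equation}\label{eq:key}
  0\leq I_0:=\int_{\lambda>\theta}\lambda|RF|\,\dd\nu
  \leq\int_{\lambda<0}(\lambda-\Lambda\lambda^2)\,\dd\nu+\int_{\lambda\geq0}\lambda\exp(-\Lambda\lambda)\,\dd\nu .
\end{equation}
Since $\exp(-u)\leq\chi(u)$ for $u\geq0$, the right side is at most $H(\Lambda)-\Lambda\int_{\lambda<0}\lambda^2\dd\nu$.

(c) We have $|1-u|\leq\exp(-u/3)$ for $0\leq u\leq3/2$. Hence
\begin{equation}\label{eq:F}
  \begin{aligned}
  &1\leq F^2\leq\exp(2\Lambda|\lambda|)&&\text{for }\lambda<0,\\
  &F^2\leq\exp\{-2\lambda(\Lambda-1/\theta)/3\}\leq\chi(\Lambda\lambda)&&\text{for }0\leq\lambda\leq3\theta/2,\\
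  &F^2\leq2|RF|&&\text{for }\lambda>3\theta/2 .
  \end{aligned}
\end{equation}
Thus $[F,F]\leq H(\Lambda)+2I_0\leq3H(\Lambda)$ and $\int F^2\dd\nu\geq\nu_-$.
Let $\vartheta>0$ be the minimum of $[g,g]/\int g^2\dd\nu$ over nonzero $g\in\mathcal{P}$, attained at $g_0$.
Then $\vartheta\nu_-\leq3H(\Lambda)$.

Write $\hat\beta_p=\widehat Q(A)b$ and $\widehat R=1-\lambda\widehat Q$.
By \eqref{eq:beta.hat}, $\widehat R$ is orthogonal to $\mathcal{P}$ in $L^2(\nu)$.
As in (a), it has degree $p$ and positive roots.
The polynomial $(\lambda-\vartheta)g_0$ is also orthogonal to $\mathcal{P}$, so it is a multiple of $\widehat R$.
Hence $\vartheta$ is a root of $\widehat R$, and $\widehat Q\geq1/\vartheta$ for $\lambda<0$.
This gives $\|\hat\beta_p\|\geq\nu_-^{1/2}/\vartheta$ and proves (c).
(The same facts yield \eqref{eq:average}: the residuals of $\hat\beta_0,\ldots,\hat\beta_p$ are orthogonal,
and their affine hull is $b-A\,\KS_p$.)

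(d) Since $F\in\mathcal{P}$ and $F(0)=1$, we have $\|r_{p-1}\|^2\leq\int F^2\dd\nu$.
By \eqref{eq:F}, the range $\lambda>3\theta/2$ contributes at most $4I_0/(3\theta)\leq4\Lambda I_0/3$.
With \eqref{eq:key} this gives $\int F^2\dd\nu\leq\int\Psi(\Lambda\lambda)\,\dd\nu$, where
\[
  \Psi(u)=\exp(2|u|)\ \text{ for }u<0,\qquad \Psi(u)=\chi(u)+\tfrac43u\exp(-u)\ \text{ for }u\geq0 .
\]
For $u\geq-1/5$ we have $\Psi(u)\leq3/2$.
Substituting $b=\zeta+A\beta$ yields $\|r_{p-1}\|\leq\frac54\|\zeta\|+\|\Psi^{1/2}(A/x)A\beta\|$.
Now apply \eqref{eq:shell} to $f(u)=u\Psi^{1/2}(u)$.

(e) By \eqref{eq:R}, $\|P_{(-\infty,0)}\tilde\beta_p\|\geq\Lambda\nu_-^{1/2}$, which gives the lower bound.
For the upper bound, use
\begin{equation}\label{eq:error}
  \tilde\beta_p-\beta=Q(A)\zeta-R(A)\beta,\qquad A(\tilde\beta_p-\beta)=\zeta-r_p .
\end{equation}
The first identity and \eqref{eq:R} give $\|P_x(\tilde\beta_p-\beta)\|\leq2\|\zeta\|/x+3\hat\omega(x)$.
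The second gives $\|(I-P_x)(\tilde\beta_p-\beta)\|\leq(\|\zeta\|+\|r_p\|)/x$.
\end{proof}

The last lemma separates $b$, at a spectral scale $\tau$, into balanced noise $z$ and a remainder $y$.

\begin{Lemma}\label{lemma:scale}
Assume \ref{cond:design}--\ref{cond:bandwidth}.
Let $\tau\to0$ be a deterministic sequence such that $\kappa:=\delta/\tau\to0$ and $hN(\tau)=o(\kappa^2)$.
Then $\zeta=z+u$, where
\begin{equation}\label{eq:z}
  \|Az\|=O_p(\delta^2),\qquad \ip{z}{Az}=o_p(\kappa\delta^3),\qquad
  \|u\|\leq C\delta\hat\omega(\tau)+o_p(\kappa\delta).
\end{equation}
Put $y=b-z=A\beta+u$ and $S=\sup_{x\geq\tau}(\tau/x)^3\|P_xy\|$. Then
\begin{equation}\label{eq:S}
  S=O_p\{\tau B(\tau)+\delta B(\tau)^{1/2}\}+o_p(\kappa\delta),
\end{equation}
and, with high probability,
\begin{equation}\label{eq:H.bound}
  H(1/\tau)\leq\ip{z}{Az}+C\|Az\|S+C\tau S^2 .
\end{equation}
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lemma:scale}]
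Take $z=\mathbf{1}(V_n\leq\tau)\xi$.
Apply \eqref{eq:weak} to the eigenfunctions of the nonrandom operator $V_n$. This gives
\[
  \E\{\|\xi-z\|^2+\tau^{-1}\ip{z}{V_nz}+\tau^{-2}\|V_nz\|^2\}\leq CN(\tau)/n=C\delta^2hN(\tau)=o(\kappa^2\delta^2).
\]
Hence $\|\xi-z\|=o_p(\kappa\delta)$, $\ip{z}{V_nz}=o_p(\kappa\delta^3)$ and $\|V_nz\|=o_p(\delta^2)$.
By Lemma~\ref{lemma:noise}(a), $\|Wz\|=O_p(\delta^2)$ and $\ip{z}{Wz}=\ip{\xi}{W\xi}+o_p(\kappa\delta^3)$.
Eventually $N(\tau)\geq1$, so $h^{1/2}=o(\kappa)$; also $\delta=\kappa\tau=o(\kappa)$.
Lemma~\ref{lemma:noise}(b) thus gives $\ip{\xi}{W\xi}=o_p(\kappa\delta^3)$.

Next, $u=\xi-z+\Pi V(I-\Pi)\beta$.
Since $A$ vanishes on the range of $I-\Pi$, we have $\|(I-\Pi)\beta\|\leq\hat\omega(\tau)$.
With \eqref{eq:bias}, this completes \eqref{eq:z}.

With high probability $\rho\leq\tau$. Then, for $x\geq\tau$, Lemma~\ref{lemma:tail} gives
\[
  \|P_xy\|\leq x\hat\omega(x)+\|u\|,\qquad \hat\omega(x)\leq4(x/\tau)^2B(\tau)+\Delta(\tau),
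\]
and \eqref{eq:S} follows.
Finally, expand $H(1/\tau)=\ip{z+y}{A\chi(A/\tau)(z+y)}$.
The term in $z$ alone is at most $\ip{z}{Az}$, because $\lambda\chi(\lambda/\tau)\leq\lambda$ for every $\lambda$.
The other terms are bounded by \eqref{eq:shell}, applied to $\chi(\cdot)$ and to $\{|\cdot|\chi(\cdot)\}^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
Let $\Phi(\kappa)$ be the right side of \eqref{eq:kappa}.
It is continuous, and $\Phi(\kappa)/\kappa$ is nonincreasing because $B(x)$ and $xN(x)$ are nondecreasing.
So $\Phi(\kappa)/\kappa^2$ decreases strictly from infinity to zero, and $\kappa_n$ is well defined.
For fixed $\kappa\leq1$, \eqref{eq:bias} gives $\Phi(\kappa)\to0$. Hence $\kappa_n\to0$.

Take any $M_n\to\infty$ with $\kappa:=M_n\kappa_n\to0$, and put $\tau=\delta/\kappa$.
Then $\Phi(\kappa)\leq\kappa^2/M_n$.
In particular $\tau\to0$, $hN(\tau)=o(\kappa^2)$ and $B(\tau)=o(\kappa^2)$.
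Lemmas~\ref{lemma:tail} and~\ref{lemma:scale} give
\[
  \hat\omega(\tau)=o_p(\kappa^2),\qquad S=o_p(\kappa\delta),\qquad H(1/\tau)\leq o_p(\kappa\delta^3).
\]
On the other hand, $\tau^{-1}\int_{\lambda<0}\lambda^2\dd\nu\gtrsim_p\kappa\delta^3$ by Lemma~\ref{lemma:noise}(c).
If $\Lambda_p\geq1/\tau$ for some $p\leq\hat p$, then Lemma~\ref{lemma:poly}(b) and the monotonicity of $H$ give
$\tau^{-1}\int_{\lambda<0}\lambda^2\dd\nu\leq H(1/\tau)$.
The probability of this inequality tends to zero. Therefore, with high probability,
\begin{equation}\label{eq:Lambda.upper}
  \max_{p\leq\hat p}\Lambda_p<1/\tau\leq1/(5\rho).
\end{equation}
We work on this event.

We begin with (iii). Let $R$ be the residual polynomial at $p=\hat p$.
By Lemma~\ref{lemma:poly}(a), $\int\lambda R^2\dd\nu\leq0$.
Since $\nu_-^{1/2}\leq\|\zeta\|+\rho\|\beta\|=O_p(\delta)$, \eqref{eq:R} gives
\[
  \|(I-P_\tau)r_{\hat p}\|^2\leq\frac1\tau\int_{\lambda>0}\lambda R^2\dd\nu
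  \leq\frac1\tau\int_{\lambda<0}|\lambda|R^2\dd\nu\leq\frac{9\rho\nu_-}{\tau}=O_p(\kappa\delta^2).
\]
Using $b=z+y$, \eqref{eq:R} and $\|(I-P_\tau)z\|\leq\|Az\|/\tau$, we also have
\[
  \|P_\tau r_{\hat p}-z\|\leq3S+3\|Az\|/\tau=O_p(\kappa\delta).
\]
As $\|\zeta-z\|=o_p(\delta)$, it follows that $\|r_{\hat p}-\zeta\|=o_p(\delta)$.
Moreover $\|\zeta\|\geq\nu_-^{1/2}-\rho\hat\omega(\tau)\gtrsim_p\delta$. This proves (iii).

For (i), Lemma~\ref{lemma:poly}(e) with $x=\tau$ gives $\|\tilde\beta_{\hat p}-\beta\|=O_p(M_n\kappa_n)$.
The sequence $M_n$ may diverge arbitrarily slowly, so (i) follows.

For (ii), indices $p\geq\hat p$ are covered by (i).
Let $p_n\leq p\leq\hat p$ and $x=1/\Lambda_p$.
Then $\tau\leq x\leq\|A\|/(p_n-1)$, by \eqref{eq:Lambda.upper} and Lemma~\ref{lemma:poly}(a).
Lemma~\ref{lemma:tail} gives $\hat\omega(jx)\leq4j^2B(x)+\Delta(\tau)$ for all $j\geq1$.
Parts (d) and (e) of Lemma~\ref{lemma:poly} now yield
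\[
  \|\tilde\beta_p-\beta\|\leq C\big[\|\zeta\|/\tau+B\{\|A\|/(p_n-1)\}+\Delta(\tau)\big].
\]
The right side does not depend on $p$ and tends to zero in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:repair}]
Let $A_+=AP_{(0,\infty)}$ and $r=b-A_+\tilde\beta^+$.
Lemma~\ref{lemma:poly}(a), applied to $A_+$, gives $\ip{r}{A_+r}\leq0$.
Hence $P_{(0,\infty)}r=0$, and so $P_{(0,\rho]}\tilde\beta^+=A^{-1}P_{(0,\rho]}b$. Therefore
\[
  \|\tilde\beta^+-\beta\|\geq\nu\{(0,\rho]\}^{1/2}/\rho-\hat\omega(\rho).
\]
The first term is $\gtrsim_p1$ by Lemma~\ref{lemma:noise}.
With $\tau$ as in the previous proof, the second is at most $\hat\omega(\tau)=o_p(1)$ with high probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Since $\gamma<2$ and $B(x)^2\leq\omega(x)^2+\sum_{k\geq0}16^{-k}\omega(2^{k+1}x)^2$, we have $B(x)\asymp x^\gamma$.
Put $\bar\tau=\delta^{2/(2+\gamma)}$ and $\bar\kappa=\delta/\bar\tau=\delta^{\gamma/(2+\gamma)}$,
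so that $\bar\kappa^2=\bar\tau^\gamma$.
By \eqref{eq:extra}, $\kappa_n=O(\bar\kappa)$.
Theorem~\ref{thm:consistency}(i) then gives the upper bound on the error.

The main step is to show that the breakdown does not come too early, namely that
\begin{equation}\label{eq:Lambda.lower}
  \Lambda_{\hat p}\gtrsim_p1/\bar\tau .
\end{equation}
Let $\tau=M_n\bar\tau$ and $\kappa=\delta/\tau$,
where $M_n\to\infty$ so slowly that $\tau\to0$ and $hN(\tau)=o(\kappa^2)$.
This is possible by \eqref{eq:extra}. Now $\kappa^2=o(\tau^\gamma)$, and hence
\[
  \kappa\delta=o(\tau^{1+\gamma}),\qquad \delta^2=o(\tau^{2+\gamma}),\qquad \kappa\delta^3=o(\tau^{3+2\gamma}).
\]
Also $\Delta(c\tau)=o_p(\tau^\gamma)$ for each fixed $c>0$.
Lemmas~\ref{lemma:tail} and~\ref{lemma:scale} give $S=O_p(\tau^{1+\gamma})$ and $\|u\|=o_p(\tau^{1+\gamma})$.
By Lemma~\ref{lemma:tail} again, there is a small constant $c_0$ such that, with high probability,
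\begin{equation}\label{eq:signal}
  \|P_{(c_0\tau,\tau]}y\|\geq c_0\tau\{\hat\omega(\tau)-\hat\omega(c_0\tau)\}-\|u\|\geq c\tau^{1+\gamma}.
\end{equation}

Suppose that $\Lambda_{\hat p}\leq1/(4\tau)$ and $\rho\leq\tau$.
Put $w(\lambda)=R(\lambda)^2\mathbf{1}(\lambda\leq\tau)$, with $R$ the residual polynomial at $\hat p$.
By \eqref{eq:R}, $1/4\leq w\leq9/4$ on $[-\tau,\tau]$, and $|w(\lambda)-1|\leq2|\lambda|/\tau$ for all $\lambda\geq-\tau$.
Expanding $b=z+y$, we obtain
\begin{align*}
  0\geq\ip{r_{\hat p}}{Ar_{\hat p}}\geq\ip{b}{Aw(A)b}
  \geq{}&\tfrac14c_0\tau\|P_{(c_0\tau,\tau]}y\|^2\\
  &-|\ip{z}{Az}|-2\|Az\|^2/\tau-\tfrac92\|Az\|S-\tfrac94\rho S^2 .
\end{align*}
By \eqref{eq:signal}, the first term is at least $c\tau^{3+2\gamma}$ with high probability.
Each of the other four is $o_p(\tau^{3+2\gamma})$.
So the supposition has probability tending to zero.
As $M_n$ may diverge arbitrarily slowly, \eqref{eq:Lambda.lower} follows.

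By Lemma~\ref{lemma:tail}, $\hat\omega(0)\leq\hat\omega(\bar\tau)=O_p(\bar\kappa^2)$.
Lemma~\ref{lemma:poly}(e), Lemma~\ref{lemma:noise}(c) and \eqref{eq:Lambda.lower} then give
$\|\tilde\beta_{\hat p}-\beta\|\gtrsim_p\bar\kappa$.

Finally, \eqref{eq:Lambda.lower} implies that $\Lambda_{\hat p}\geq1/\tau$, and in particular $\hat p\geq1$, with high probability.
On that event, by \eqref{eq:H.bound},
\[
  0\leq H(\Lambda_{\hat p})\leq H(1/\tau)\leq O_p(\tau^{3+2\gamma})=O_p(M_n^{3+2\gamma}\bar\kappa\delta^3).
\]
Hence $H(\Lambda_{\hat p})=O_p(\bar\kappa\delta^3)$.
Since $\nu_-^{3/2}\gtrsim_p\delta^3$, Lemma~\ref{lemma:poly}(c) gives $\|\hat\beta_{\hat p}\|\gtrsim_p1/\bar\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stepback}]
Put $x_0=\delta^{1/(1+\gamma)}$, so that $x_0^\gamma=\delta/x_0=\delta^{\gamma/(1+\gamma)}$.
Since $B(x)\to0$ as $x\downarrow0$,
\begin{equation}\label{eq:Delta.small}
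  \Delta(cx_0)=o_p(x_0^\gamma)\quad\text{for each fixed }c>0 .
\end{equation}
Let $x=1/\Lambda_{\check p}$, with $x=\infty$ if $\check p=0$.
By \eqref{eq:Lambda.upper}, $x\geq5\rho$ with high probability.
By Theorem~\ref{thm:consistency}(iii), also $2\|r_{\hat p}\|\geq\frac74\|\zeta\|$ with high probability.

If $x<x_0$, then $\check p\geq1$ and $\|r_{\check p-1}\|>2\|r_{\hat p}\|$.
In that case Lemma~\ref{lemma:poly}(d) and Lemma~\ref{lemma:tail} give
\[
  \tfrac12\|\zeta\|\leq Cx^{1+\gamma}+Cx\Delta(x)\leq Cx^{1+\gamma}+C\rho B(x_0)^{1/2}.
\]
The last term is $o_p(\delta)$, while $\|\zeta\|\gtrsim_p\delta$.
Therefore $\min(x,x_0)\gtrsim_p x_0$.
Apply Lemma~\ref{lemma:poly}(e) at $\min(x,x_0)$.
Since $\|r_{\check p}\|\leq2\|r_{\hat p}\|=O_p(\delta)$,
\[
  \|\tilde\beta_{\check p}-\beta\|\leq3\hat\omega(x_0)+O_p(\delta/x_0)=O_p(x_0^\gamma).
\]

Now let $\beta$ have index $\gamma$.
By Lemma~\ref{lemma:tail} and \eqref{eq:Delta.small}, $\hat\omega(x_0)\geq cx_0^\gamma$ with high probability.
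They also give $\hat\omega(0)=o_p(x_0^\gamma)$, because $\hat\omega(0)\leq\hat\omega(c'x_0)$ for every $c'>0$.
Fix $c_2\in(0,1/4]$ and consider any $p\leq\hat p$.
If $\Lambda_px_0\leq c_2$, then \eqref{eq:R} and \eqref{eq:error} give, with high probability,
\[
  \|\tilde\beta_p-\beta\|\geq\tfrac12\hat\omega(x_0)-2c_2\|\zeta\|/x_0 .
\]
Otherwise Lemma~\ref{lemma:poly}(e) gives
\[
  \|\tilde\beta_p-\beta\|\geq c_2\nu_-^{1/2}/x_0-\hat\omega(0).
\]
Neither lower bound depends on $p$.
Given $\alpha>0$, choose $c_2$ so small that the first exceeds a positive multiple of $x_0^\gamma$
with probability at least $1-\alpha$ for large $n$.
The second is $\gtrsim_p x_0^\gamma$ by Lemma~\ref{lemma:noise}(c). This completes the proof.
\end{proof}

\end{document}
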